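# CONCAVE EXPECTATIONAL FUNCTIONALS UP TO THE UNIQUENESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes error between two high-dimensional models is often exponentially small, and then only a multiplicative estimate is informative. It belongs to the family $F(P,Q)=\mathbf E_{x\sim Q}[f(P(x)/Q(x))]$, with $f$ non-negative and concave and $f(0)=0$. A deterministic fully polynomial-time approximation scheme (FPTAS) is known for this family on product distributions. We extend it, for every such $f$, to models in which exact inference is intractable. On bounded-degree graphs these include Ising and hard-core models below their tree uniqueness thresholds, with non-uniform parameters, and weakly dependent Bayes nets. The running time is polynomial in the largest ratio between corresponding table entries of the two models. Components of bounded treewidth, and products in particular, may have arbitrary tables. The algorithm is a deterministic reduction to approximate counting at real parameters. For the Bayes error and the other standard overlaps, the Ising threshold is sharp: beyond it there is no approximation scheme unless $\mathsf{NP}=\mathsf{RP}$, even for ferromagnets, whose partition functions remain easy to approximate.

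## 1 INTRODUCTION

A classifier that must choose between class-conditionals $P$ and $Q$, with priors $\alpha_0$ and $\alpha_1$, errs with probability at least $R^*=\sum_x\min(\alpha_0P(x),\alpha_1Q(x))$. When many features carry evidence, $R^*$ is too small to be seen by sampling. The features are also rarely independent. We ask how much dependence a multiplicative approximation of $R^*$ can tolerate.

The starting point is the work of Anonymous (2026) on the functionals

$$F(P,Q):=\sum_{x:Q(x)>0}Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right),\tag{1.1}$$

where $f:[0,\infty)\to[0,\infty)$ is *admissible*, meaning concave with $f(0)=0$ and $f\not\equiv0$. Their main theorem (Theorem 4.1 there) is a deterministic FPTAS for every admissible $f$ on product distributions. They also rule out multiplicative approximation on general Bayes nets of in-degree 2, unless $\mathsf P=\mathsf{NP}$.

They ask whether the FPTAS extends to a common forest (their Section H.1). More broadly, they ask whether it extends to graphical models whose partition functions have an FPTAS, such as high-temperature Ising models (their Section H.5). We answer the first question positively. For the second, we show that the answer is negative in general, give a sufficient condition, and locate the threshold for the Ising model.

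### 1.1 THE MODELS

Fix a graph of maximum degree $\Delta\ge3$.

*Ising models* give $x\in\{\pm1\}^n$ the weight $\exp(\sum_{uv}\beta_{uv}x_ux_v+\sum_vh_vx_v)$. The uniqueness condition is $(\Delta-1)\tanh\beta<1$, where $\beta$ bounds all $|\beta_{uv}|$.

*Hard-core models* give an independent set $I$ the weight $\prod_{v\in I}\lambda_v$. The uniqueness threshold is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

*Weakly dependent Bayes nets* are those in which the parents of a node change each of its conditional probabilities by at most a fixed factor close to 1.

In all three cases the treewidth may be linear in $n$, and $P$ and $Q$ may differ in every parameter.

### 1.2 OUR RESULTS

**A generic FPTAS beyond products (Theorem 4.1).** We call a pair *stable* if the distributions proportional to $P^sQ^{1-s}$, $0\le s\le1$, satisfy a local condition and a variance bound (Section 3). For stable pairs, approximating $F$ reduces deterministically to approximating partition functions. The time is polynomial in the input length, $1/\varepsilon$ and $e^B$, where $e^B$ bounds the ratio between corresponding table entries. The models may also have components of bounded treewidth, whose tables do not count towards $B$. The FPTAS for products is therefore a special case.

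**Unconditional algorithms (Corollary 4.6).** The theorem applies to the three families above. We know of no earlier multiplicative scheme, even a randomized one, for the Bayes error of general pairs from these families.

**Generic hardness (Theorem 5.1).** For a class of integrands containing the Bayes error and every named overlap in Table 1 of Anonymous (2026), we prove two limits. First, no such scheme exists for ferromagnetic Ising models with $(\Delta-1)\tanh\beta>1$, unless $\mathsf{NP}=\mathsf{RP}$. Second, $e^B$ cannot be replaced by $B$ in Theorem 4.1, unless $\mathsf P=\mathsf{NP}$.

The improvement is in the class of models. Our exponents depend on the degree and on the distance from the threshold, and we claim no speed-up on products.

### 1.3 TECHNIQUES AND RELATED WORK

We tilt to the distribution that optimizes the Chernoff bound, and show that this bound is tight up to a polynomial factor. It then suffices to estimate the characteristic function of $\log(P/Q)$ additively. This must be done deterministically and at large frequencies, where the complex partition function may vanish. We reduce the local terms modulo $2\pi$ and prove a dichotomy. Either the characteristic function is negligible, or the reduced sum is concentrated enough for it to be recovered from logarithmically many *real* partition functions.

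The closest method is that of Jain et al. (2022), who count independent sets and matchings of a given size by tilting and Fourier inversion. Their statistic is a single integer count, and their algorithm uses zero-free regions. Davies & Perkins (2023) and Carlson et al. (2022) find computational thresholds for fixed size and fixed magnetization. These works bear on pairs that differ only in one uniform field, and our first hardness result is a reduction from the theorem of Carlson et al.

Several other ingredients have precedents. Sharp Chernoff asymptotics for independent variables go back to Bahadur & Ranga Rao (1960), and Alghamdi et al. (2022) use a contour integral like ours for privacy accounting. Conditioning on separated blocks is the device of Dobrushin & Tirozzi (1977). Gopalan et al. (2018) split Fourier coefficients of product measures into high-variance and low-variance cases. Analytic continuation as a counting tool is developed by Barvinok (2016).

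Statistical similarity on products was treated by Bhattacharyya et al. (2025). Most other work concerns its complement $d_{\mathrm{TV}}$, on products (Feng et al., 2024; Anand et al., 2026) and on latent-variable models (Fu, 2026; Bhattacharyya et al., 2026). For spin systems, Feng et al. (2025) and Feng & Fu (2026) give randomized schemes for $d_{\mathrm{TV}}$ and other divergences, and Li & Yang (2026) give deterministic schemes for $d_{\mathrm{TV}}$. Additive estimates of $1-d_{\mathrm{TV}}$ are thus already available for the models they treat. Such estimates do not determine an exponentially small overlap.

**Outline.** Section 2 gives notation and two reductions. Section 3 introduces stable pairs. Sections 4 and 5 present the algorithm and the lower bounds, whose remaining proofs are in Appendices A and B. Appendix C verifies stability for the three families.

## 2 PRELIMINARIES

Logarithms are natural, $N$ is the input length, and we assume that $1/\varepsilon$ is an integer. A number is *within a factor* $\lambda$ of $a$ if it lies in $[a/\lambda,\lambda a]$.

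As in Anonymous (2026), an admissible $f$ comes with a rational $\varphi\in(0,f(1)]$ and a polynomial-time oracle for its values to additive error $2^{-t}$. By their Lemma 2.7, $f$ is non-decreasing, $f(r)/r$ is non-increasing, and $f(r)\ge f(1)\min(r,1)$.

Formula (1.1) makes sense for any non-negative functions $p,q$. The expression $bf(a/b)$ is homogeneous and non-decreasing in both arguments. Hence changing $p$ and $q$ pointwise within a factor $\lambda$ changes $F(p,q)$ within a factor $\lambda$. We call this the *scaling property*. We write
$$S_\theta(p,q):=\sum_x\min(p(x),\theta q(x)).$$

**Definition 2.1 (Weights).** A *weight* on a graph $G$ with vertex set $[n]$ is a nonzero function $w(x)=\prod_T\psi_T(x_T)$ on $[\ell]^n$. Here $T$ ranges over the cliques of $G$, the tables $\psi_T$ are non-negative, and the empty clique supplies a constant. Put $Z(w):=\sum_xw(x)$. The *Gibbs distribution* is $\mu_w:=w/Z(w)$. A Bayes net is a weight on its moral graph.

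**Definition 2.2 (Local sums).** Fix a family $\mathcal T$ of nonempty cliques, closed under taking nonempty subsets. A *local sum* is an expression $Y(x)=y_\emptyset+\sum_{T\in\mathcal T}y_T(x_T)$ with real tables. Its norm is $\|Y\|:=\max_{T\in\mathcal T}\max_a|y_T(a)|$.

**Remark 2.3 (Input model).** Input tables are rational. The other numbers we use are given by explicit elementary formulas and are computed to polynomially many bits. No step requires an exact comparison of irrational numbers.

The next two reductions are routine.

**Lemma 2.4 (Thresholds suffice).** *In time $\mathrm{poly}(m,1/\varepsilon)$ one can find rationals $a_j\ge0$ and $\theta_j>0$ such that $\sum_ja_j\min(r,\theta_j)$ is within a factor $1+\varepsilon$ of $f(r)$ for all $r\in\{0\}\cup[2^{-m},2^m]$.*

*Proof.* Let the points $\theta_j=2^{-m}(1+\varepsilon)^j$ cover the interval. Since $f(\theta_j)\ge\varphi2^{-m}$, the oracle yields $\hat f_j\in[f(\theta_j),(1+\varepsilon)f(\theta_j)]$. Let $\tilde f$ be the least non-negative, non-decreasing concave function on $[0,\infty)$ with $\tilde f(\theta_j)\ge\hat f_j$ for all $j$. It is piecewise linear, vanishes at 0 and is eventually constant. So it has the required form, with $a_j$ the drop in slope at $\theta_j$.

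Minimality gives $\tilde f\le(1+\varepsilon)f$. For $\theta_j\le r\le\theta_{j+1}$ we have $\tilde f(r)\ge f(\theta_j)\ge f(r)/(1+\varepsilon)$. □

**Lemma 2.5 (Bounded treewidth).** *Let $P',Q'$ be Gibbs distributions on a common graph of bounded treewidth. In time $\mathrm{poly}(N,1/\varepsilon)$ one can find $b_k\ge0$ and $r_k>0$ such that, for all $P'',Q''$ and $\theta>0$, the sum $\sum_kb_kr_kS_{\theta/r_k}(P'',Q'')$ is within a factor $e^\varepsilon$ of $S_\theta(P'\otimes P'',Q'\otimes Q'')$.*

*Proof.* Compute both partition functions by the junction-tree algorithm and absorb them into the tables. We may assume that the two models have tables on the same $m$ cliques. Round each ratio of corresponding nonzero entries down to an integer power of $\rho:=1+\varepsilon/m$. For $x$ in the common support, let $k(x)$ be the sum of the exponents. Then $\rho^{k(x)}\le P'(x)/Q'(x)\le e^\varepsilon\rho^{k(x)}$.

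Multiply each entry of $Q'$ by the corresponding power of a variable $z$, and set it to zero if the entry of either model vanishes. The junction-tree algorithm over Laurent polynomials now computes $\sum_xQ'(x)z^{k(x)}=\sum_kb_kz^k$, where $x$ ranges over the common support. Degrees and bit-lengths are polynomial. Take $r_k=\rho^k$ and apply the scaling property to
$$S_\theta(P'\otimes P'',Q'\otimes Q'')=\sum_xQ'(x)\,S_\theta\!\left(\tfrac{P'(x)}{Q'(x)}P'',Q''\right).\qquad\square$$

## 3 STABLE PAIRS

Fix $\ell$, $\Delta$, $K\ge1$ and $\eta\in(0,1]$. The letters $c,C$ denote positive constants that depend only on these four and may change between occurrences.

**Definition 3.1 (Stable weight).** A weight $w$ on a graph of maximum degree at most $\Delta$ is *stable* if the following hold.

- **(S1)** Each vertex $v$ has a *safe spin* $o_v$: for every $x$, resetting $x_v$ to $o_v$ leaves $\prod_{T\ni v}\psi_T(x_T)$ at least $1/K$ times its former value.
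- **(S2)** For all local sums $H,Y$ with $\|H\|\le\eta$, the distribution $\nu=\mu_{we^H}$ satisfies $\mathrm{Var}_\nu(Y)\le K\sum_{T\in\mathcal T}\mathbf E_\nu[y_T^2]$.

**Definition 3.2 (Stable pair).** Let $p,q$ be weights on the same graph. Suppose their tables have the same zeros on $\mathcal T$ and coincide on all other nonempty cliques. Then $p=qe^L$, where $L$ is the local sum of the logarithms of the table ratios, with $\log(0/0):=0$. The pair is *stable* if $w_s:=qe^{sL}$ is stable for every $s\in[0,1]$. Its *contrast* is $B:=\max(1,\|L\|)$.

A *counting oracle* for the pair takes $s\in[0,1]$, a local sum $H$ with $\|H\|\le\eta$, and $\delta>0$. It deterministically returns $Z(w_se^H)$ within a factor $1+\delta$, in time polynomial in $N$, the query length and $1/\delta$.

### 3.1 WHY STABILITY MATTERS

Counting along the path $w_s$ is part of the problem, since $f(r)=r^s$ gives $F(p,q)=Z(w_s)$ for $0<s<1$. Condition (S2) bounds fluctuations from above. When $\mathcal T$ consists of single vertices, it is spectral independence (Anari et al., 2020), required only without pinnings. Condition (S1) supplies a matching lower bound, as we now show.

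Let $w$ be stable and put $o=(o_v)_v$. By (S1), $w(o)>0$. For $a\in[\ell]^T$, let $[a]$ be the configuration equal to $a$ on $T$ and to $o$ elsewhere. For a local sum $Y$ define
$$\pi_T(a):=\frac{w([a])}{w(o)},\qquad Y_T(a):=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,Y([a_U]).\tag{3.1}$$
If $T\notin\mathcal T$ is nonempty, each term of $Y$ ignores some vertex of $T$, so $Y_T=0$. Möbius inversion therefore gives the *canonical form* (Grimmett, 1973)
$$Y(x)=Y(o)+\sum_{T\in\mathcal T}Y_T(x_T).\tag{3.2}$$

**Lemma 3.3 (Consequences of stability).** *Let $w$ be stable and let $Y$ be a local sum. Let $\Phi$ be either $u\mapsto u$ or $u\mapsto e^{iu}$, and put*
$$V_T:=\sum_a\pi_T(a)\,|\Phi(Y_T(a))-\Phi(0)|^2,\qquad V:=\sum_{T\in\mathcal T}V_T.$$

(a) *If $\|H\|\le\eta$, then $\mu_{we^H}(X_T=a)\le C\pi_T(a)$ for all $T\in\mathcal T$ and all $a$.*

(b) *There is a set of vertices with the following property. Under $\mu_w$, conditioned on any feasible assignment to this set, $Y$ is a constant plus a sum of at most $n$ independent variables $W_j$, with $|W_j|\le C\|Y\|$ and $\sum_j\mathrm{Var}\,\Phi(W_j)\ge cV$.*

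*Proof.* Let $\bar T$ consist of $T$ and its neighbours, so $|\bar T|\le d:=(\Delta+1)^2$. Suppose that $x'$ equals $a$ on $T$ and $o$ on $\bar T\setminus T$, and let $x''$ be $x'$ with $T$ also reset to $o$. Every clique meeting $T$ lies in $\bar T$, so
$$w(x')=\pi_T(a)\,w(x''),\qquad Y(x')-Y(x'')=Y([a])-Y(o).\tag{3.3}$$

(a) Given $x$ with $x_T=a$, obtain $x'$ and $x''$ by resetting $\bar T\setminus T$ and $\bar T$ respectively. By (S1) and (3.3), $w(x)\le K^d\pi_T(a)w(x'')$. Also $|H(x)-H(x'')|\le C$, and the map $x\mapsto x''$ is at most $\ell^d$-to-one. Summing over $x$ proves (a).

(b) First condition on all spins outside one set $\bar T$. By (S1), the assignment $o_{\bar T}$ has conditional probability $\kappa\ge(K\ell)^{-d}$. Put $D(u):=|\Phi(u)-\Phi(0)|$, so that $|\Phi(u)-\Phi(u')|=D(u-u')$. A variance is half the mean squared distance between two independent copies. Hence (3.3) bounds the conditional variance from below:
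$$\mathrm{Var}\,\Phi(Y)\ge\frac{\kappa^2}{2}\sum_a\pi_T(a)\,D\big(Y([a])-Y(o)\big)^2.\tag{3.4}$$
The function $D$ is even and subadditive, and the signs in (3.1) sum to zero. So
$$D(Y_T(a))\le\sum_{U\subseteq T}D\big(Y([a_U])-Y(o)\big).$$
Here $[a_U]=[a']$, where $a'\in[\ell]^T$ is $a$ reset outside $U$, and $\pi_T(a)\le K^d\pi_T(a')$. Each $a'$ arises from at most $(2\ell)^d$ pairs $(a,U)$. By Cauchy–Schwarz, the right side of (3.4) is at least $cV_T$.

Say that $T,T'\in\mathcal T$ conflict if $\bar T$ and $\bar T'$ intersect or are adjacent. The conflict graph has bounded degree, so it has a proper colouring with boundedly many colours. Some colour class $\mathcal I$ has $\sum_{T\in\mathcal I}V_T\ge cV$.

Condition on the spins outside the blocks $\bar T$, $T\in\mathcal I$. No clique meets two blocks, so the blocks become independent. Let $W_T$ be the sum of the terms of $Y$ that meet $\bar T$. Then $|W_T|\le C\|Y\|$, the remaining terms are constant, and (3.4) gives $\mathrm{Var}\,\Phi(W_T)\ge cV_T$. □

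### 3.2 REPRESENTATIVE PAIRS

Table 1: Stable pairs on a common graph of maximum degree $\Delta$. The numbers $\ell,\Delta,\beta,\lambda$ are fixed, and $\gamma=\gamma(\Delta)>0$ is a sufficiently small constant. For Bayes nets the graph is the union of the two moral graphs, and $\tau>0$ is the smallest conditional probability.

| Model | Condition on both $P$ and $Q$ | Contrast $B$ |
|---|---|---|
| Ising | $\lvert\beta_{uv}\rvert\le\beta$, where $(\Delta-1)\tanh\beta<1$; any fields | $O(1+\max_v\lvert h^P_v-h^Q_v\rvert)$ |
| Hard-core | $0<\lambda_v\le\lambda<\lambda_c(\Delta)$ | $O(1+\max_v\lvert\log(\lambda_v^P/\lambda_v^Q)\rvert)$ |
| Bayes net | changing the parents' values changes each conditional probability within a factor $e^\gamma$ | $O(1+\log(1/\tau))$ |

**Proposition 3.4.** *The pairs in each row of Table 1 are stable, with fixed $K$ and $\eta$, and have counting oracles.*

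The proof is in Appendix C.

## 4 GENERIC FPTAS

**Theorem 4.1 (Generic FPTAS).** *Let $f$ be admissible. Suppose that $P=P'\otimes P''$ and $Q=Q'\otimes Q''$, where*

1. *$P',Q'$ are Gibbs distributions with arbitrary tables, over any alphabet, on a common graph of bounded treewidth;*
2. *$P'',Q''$ are the Gibbs distributions of a stable pair that has contrast $B$ and a counting oracle.*

*Either part may be absent, with $B=1$ if the second is. There is a deterministic algorithm that runs in time $\mathrm{poly}(N,1/\varepsilon,e^B)$ and outputs $\widehat F$ with*
$$\frac{F(P,Q)}{1+\varepsilon}\le\widehat F\le(1+\varepsilon)F(P,Q).$$

**Algorithmic idea.** Section 2 leaves us with $S_\theta(p,q)$ for a stable pair. We write it as a partition function times an expectation that is at least inverse-polynomial. The oracle supplies the first factor, and Fourier inversion supplies the second.

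### 4.1 ALGORITHM AND PROOF

**Setup.** Let $(p,q)$ be a stable pair on $n\ge1$ vertices, and fix $\theta>0$. Put $L_\theta:=L-\log\theta$ and $Z_s:=\theta^{1-s}Z(w_s)$. Write $\mathbf E_s$ for expectation under $\mu_{w_s}$. For every $s\in[0,1]$,
$$S_\theta(p,q)=Z_s\,\mathbf E_s[k_s(L_\theta)],\qquad k_s(u):=\min\big(e^{(1-s)u},e^{-su}\big).\tag{4.1}$$
For $0<s<1$, the Fourier transform of $k_s$ is $\frac1{s+i\xi}+\frac1{1-s-i\xi}$. This sum is integrable, so
$$\mathbf E_s[k_s(L_\theta)]=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\mathbf E_s[e^{i\xi L_\theta}]}{(s+i\xi)(1-s-i\xi)}\,d\xi.\tag{4.2}$$

We use three lemmas, proved in Appendix A. Put $\eta_0:=\eta/8$.

**Lemma 4.2 (Accuracy of the Chernoff bound).** $S_\theta(p,q)\ge c\,n^{-1/2}e^{-CB}\min_{s\in[0,1]}Z_s$.

For a stable weight $w$ and a local sum $Y$, choose numbers $\tilde y_T(a)\in[-4,4]$ congruent to $Y_T(a)$ modulo $2\pi$. Put $\widetilde Y:=\sum_{T\in\mathcal T}\tilde y_T$. By (3.2), $e^{iY}=e^{iY(o)}e^{i\widetilde Y}$. Define
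$$M(t):=\mathbf E_{\mu_w}[e^{t\widetilde Y}],\qquad A:=\sqrt{M(\eta_0)M(-\eta_0)}.$$

**Lemma 4.3 (Cancellation or concentration).** *There is a constant $c_0>0$ such that $|\mathbf E_{\mu_w}[e^{iY}]|\le A^{-c_0}$ for every local sum $Y$, whatever its norm.*

**Lemma 4.4 (Real exponentials).** *For $\delta\in(0,1/2)$ there are $k\le C\log(1/\delta)$ explicit numbers $t_j\in[0,\eta_0]$ and coefficients $\gamma_j\in\mathbb C$, with $\sum_j|\gamma_j|\le\delta^{-C}$, such that*
$$\Big|e^{iu}-\sum_{j=1}^k\gamma_je^{t_ju}\Big|\le\delta\,e^{\eta_0|u|}\qquad\text{for all }u\in\mathbb R.$$

**Proposition 4.5 (Characteristic functions).** *Given $s\in[0,1]$, a local sum $Y$ and $\delta\in(0,1/2)$, one can deterministically compute $\mathbf E_s[e^{iY}]$ to additive error $\delta$. The time is polynomial in $1/\delta$ and the lengths of the inputs.*

*Proof.* Take $w=w_s$. Find safe spins by inspecting the tables around each vertex, accepting the constant $2K$ to allow for rounding. Compute $\widetilde Y$. For $|t|\le\eta_0$ we have $\|t\widetilde Y\|\le\eta/2$. So the oracle approximates $M(t)=Z(we^{t\widetilde Y})/Z(w)$ multiplicatively.

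Obtain estimates $\widehat M_\pm$ of $M(\pm\eta_0)$ within a factor 2. If $(\widehat M_+\widehat M_-)^{1/2}\ge2\delta^{-1/c_0}$, then $A\ge\delta^{-1/c_0}$. In this case return 0, which is correct by Lemma 4.3.

Otherwise $A\le4\delta^{-1/c_0}$. Put $m:=(2\eta_0)^{-1}\log(\widehat M_+/\widehat M_-)$. Both $e^{-\eta_0m}M(\eta_0)$ and $e^{\eta_0m}M(-\eta_0)$ are at most $2A$, so
$$\mathbf E_s\big[e^{\eta_0|\widetilde Y-m|}\big]\le A_*:=16\,\delta^{-1/c_0}.$$
Apply Lemma 4.4 with accuracy $\delta/(2A_*)$ at $u=\widetilde Y-m$, and take expectations:
$$\Big|\mathbf E_s\big[e^{i(\widetilde Y-m)}\big]-\sum_j\gamma_je^{-t_jm}M(t_j)\Big|\le\frac\delta2.$$
Each $e^{-t_jm}M(t_j)$ is at most $A_*$. It therefore suffices to know every $M(t_j)$ to relative error $\delta/(4A_*\sum_j|\gamma_j|)$, which is at least $\delta^{C}$. Multiply the resulting sum by $e^{i(Y(o)+m)}$. □

**Algorithm 1** Approximating $S_\theta(p,q)$.

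**Require:** A stable pair with its counting oracle; $\theta>0$; accuracy $\varepsilon$.
**Ensure:** $S_\theta(p,q)$ to relative error $O(\varepsilon)$.

1. By adding table maxima, find an integer $\Lambda\ge2$ with $|L_\theta|\le\Lambda$ everywhere.
2. Estimate $Z_s$ within a factor 2 for $s=1/\Lambda,\dots,1-1/\Lambda$. Keep the $s$ with the least estimate.
3. Set $\zeta:=1/\lceil\sqrt n\,e^{CB}/(c\varepsilon)\rceil$, with $c,C$ from Lemma 4.2.
4. For each $\xi$ on the grid of mesh $\zeta^2/\Lambda^3$ in $[-1/\zeta,1/\zeta]$, compute $\mathbf E_s[e^{i\xi L_\theta}]$ to additive error $\zeta^2/\Lambda^2$ by Proposition 4.5.
5. Let $\widehat J$ be the real part of the resulting Riemann sum for (4.2).
6. Return $\widehat J$ times an estimate of $Z_s$ within a factor $1+\varepsilon$.

**Correctness.** The function $s\mapsto\log Z_s$ is $\Lambda$-Lipschitz, so the chosen $s$ satisfies $Z_s\le4e\min_{s'}Z_{s'}$. By (4.1) and Lemma 4.2,
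$$J:=\mathbf E_s[k_s(L_\theta)]\ge\frac{\zeta}{4e\varepsilon}.$$
Since $s$ and $1-s$ are at least $1/\Lambda$, the reciprocal of the denominator in (4.2) has modulus at most $\min(\Lambda^2,\xi^{-2})$. The derivative of the integrand has modulus at most $3\Lambda^3$. Truncation, discretization and the errors in step 4 therefore each contribute $O(\zeta)$. Thus $|\widehat J-J|=O(\varepsilon J)$. There are $O(\Lambda^3/\zeta^3)$ grid points, so the time is polynomial in $N$, $1/\varepsilon$, $e^B$ and the length of $\theta$.

*Proof of Theorem 4.1.* Let $\widehat Z_p,\widehat Z_q$ approximate $Z(p),Z(q)$ within a factor $1+\varepsilon$. By the scaling property, $S_\theta(P'',Q'')$ is within that factor of $\widehat Z_p^{-1}S_{\theta\widehat Z_p/\widehat Z_q}(p,q)$, which Algorithm 1 approximates. Lemma 2.5 then gives $S_\theta(P,Q)$.

All positive finite ratios $P(x)/Q(x)$ lie in $[2^{-m},2^m]$ for some $m=\mathrm{poly}(N)$. So Lemma 2.4 gives $F(P,Q)$ from polynomially many values $S_{\theta_j}(P,Q)$. Both lemmas form non-negative combinations, so the total relative error is $O(\varepsilon)$. Running the procedure with a small constant multiple of $\varepsilon$ completes the proof. □

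### 4.2 APPLICATIONS

Theorem 4.1 and Proposition 3.4 combine as follows.

**Corollary 4.6.** *For every admissible $f$ and every row of Table 1, $F(P,Q)$ can be approximated deterministically within a factor $1+\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon,e^B)$. This is an FPTAS whenever $B=O(\log N)$. On a common graph of bounded treewidth there is an FPTAS with no condition on the tables.*

The Bayes error is $R^*=\alpha_0S_{\alpha_1/\alpha_0}(P,Q)$, so it is covered for all rational priors. In the Ising row, $B$ measures only the difference between the two fields. The fields themselves may be large enough to make marginals exponentially small.

## 5 GENERIC HARDNESS

Call an admissible $f$ *peaked* if there are a rational $\alpha\in(0,1)$ and constants $b,C_f'>0$ such that
$$f(r)\le C_f'\,r^\alpha\min(r,1/r)^b\qquad\text{for all }r>0.$$
Every named overlap in Table 1 of Anonymous (2026), including the capped similarities that give $R^*$, satisfies $f(r)=O(\min(r^{1/2},r^{1/4}))$. Each is therefore peaked, with $\alpha=3/8$ and $b=1/8$. Pure powers are not peaked, and their functionals are ratios of partition functions.

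**Theorem 5.1 (Generic hardness).** *Let $f$ be peaked. Consider inputs $P'\otimes P''$ and $Q'\otimes Q''$ in which $P',Q'$ are distributions of one ternary variable.*

(a) *Fix $\Delta\ge3$ and $\beta>0$ with $e^{2\beta}$ rational and $(\Delta-1)\tanh\beta>1$. Let $P'',Q''$ be Ising models on a common graph of maximum degree at most $\Delta$, with all couplings equal to $\beta$ and with uniform fields. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm approximates $F$ within a factor $1+\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon,e^B)$.*

(b) *There is a family of stable pairs with counting oracles, with $\ell=\Delta=3$ and fixed $K,\eta$, on which approximating $F$ within a factor 2 is $\mathsf{NP}$-hard.*

**Construction.** Both parts use $F$ to isolate one level set of an integer statistic. Given a weight $w$, an integer-valued $\chi$ and $h>0$, put
$$p:=we^{(1-\alpha)h\chi},\qquad q:=we^{-\alpha h\chi},\qquad W_m:=\sum_{x:\chi(x)=m}w(x).$$
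We choose $h$ so that $e^h$ and $e^{\alpha h}$ are powers of 2, which keeps the tables rational. Since $F(p,q)=\sum_mW_me^{-\alpha hm}f(e^{hm})$,
$$0\le F(p,q)-f(1)W_0\le C_f'\sum_{m\ne0}W_m\,e^{-bh|m|}.\tag{5.1}$$

The ternary variable plays the role of class priors and removes the normalization. Let $\widehat Z_p,\widehat Z_q$ be within a factor $1+\varepsilon$ of $Z(p),Z(q)$, and put $\kappa:=1/(\widehat Z_p+\widehat Z_q)$. Define
$$P':=(\kappa\widehat Z_p,\ 1-\kappa\widehat Z_p,\ 0),\qquad Q':=(\kappa\widehat Z_q,\ 0,\ 1-\kappa\widehat Z_q).$$
Only the first symbol contributes to $F$. By the scaling property,
$$F(P'\otimes\mu_p,\,Q'\otimes\mu_q)\ \text{ is within a factor }1+\varepsilon\text{ of }\ \kappa F(p,q).\tag{5.2}$$
Appendix B chooses $w$ and $\chi$ for the two parts.

### 5.1 APPLICATIONS

Part (a) and Theorem 4.1 show that $(\Delta-1)\tanh\beta=1$ is the computational threshold for peaked functionals of Ising models. The ferromagnetic partition function has no such threshold, since it admits a randomized scheme at every temperature (Jerrum & Sinclair, 1993).

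In part (b), the partition functions of $P$, of $Q$ and of every geometric mean of the two have an FPTAS, yet $F$ has none unless $\mathsf P=\mathsf{NP}$. This gives a negative answer to the general form of the question in Section H.5 of Anonymous (2026).

## 6 CONCLUSION

Deterministic multiplicative approximation of concave expectational functionals requires neither independence nor exact inference. At logarithmic contrast, it is enough to have safe spins, a variance bound and approximate counting near the geometric path between the two models.

Two cases are left unsettled. One is the Ising model exactly at the threshold. The other is whether high-temperature Ising pairs admit time polynomial in $B$, which Theorem 5.1(b) excludes only for stable pairs in general.

## AI USE STATEMENT

The results and the text were produced by an AI system. The proofs have not been formally verified.

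## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Imported theorems are stated where they are applied, and all other claims are proved in the body or the appendices.

## A PROOFS FOR SECTION 4

### A.1 PROOF OF LEMMA 4.2

We first show that under any stable weight, a local sum $Y$ with $\|Y\|\le B$ satisfies
$$\mathbf{Pr}\big[|Y-\mathbf EY|\le CB\big]\ge c/\sqrt n.\tag{A.1}$$
Define $V$ as in Lemma 3.3 with $\Phi(u)=u$. Applying (S2) to the canonical form (3.2), and then Lemma 3.3(a), gives $\mathrm{Var}\,Y\le CV$. If $V=0$, then (A.1) is immediate, so assume $V>0$.

Condition as in Lemma 3.3(b), and let $m$ and $\sigma^2$ be the conditional mean and variance of $Y$. For every conditioning,
$$cV\le\sigma^2\le CnB^2.$$
Since $\mathrm{Var}(m)\le\mathrm{Var}\,Y\le CV$, Chebyshev's inequality gives a constant $C_1$ such that $|m-\mathbf EY|\le C_1\sigma$ with probability at least $1/2$. Fix a conditioning with this property.

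The Berry–Esseen theorem (Feller, 1971, §XVI.5) bounds the distance between the distribution function of $(Y-m)/\sigma$ and the standard normal one by
$$6\sigma^{-3}\sum_j\mathbf E|W_j-\mathbf EW_j|^3\le C_2B/\sigma.$$
Let $c_1$ be the standard normal density at $C_1+1$, and put $D:=(C_2+1)B/c_1$.

- If $\sigma\ge D$, then $|Y-\mathbf EY|\le D$ has conditional probability at least $2c_1D/\sigma-2C_2B/\sigma=2B/\sigma\ge c/\sqrt n$.
- If $\sigma<D$, then $|Y-\mathbf EY|\le(C_1+2)D$ has conditional probability at least $3/4$, by Chebyshev's inequality.

This proves (A.1).

Now let $s$ minimize $\log Z_s$ on $[0,1]$. The derivative of this function is $\mathbf E_sL_\theta$. So either $\mathbf E_sL_\theta=0$, or $s=0$ and $\mathbf E_sL_\theta\ge0$, or $s=1$ and $\mathbf E_sL_\theta\le0$. In each case $k_s(\mathbf E_sL_\theta)=1$. Since $\log k_s$ is 1-Lipschitz, (A.1) gives $\mathbf E_s[k_s(L_\theta)]\ge c\,n^{-1/2}e^{-CB}$. The lemma follows from (4.1). □

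### A.2 PROOF OF LEMMA 4.3

Define $V$ as in Lemma 3.3, now with $\Phi(u)=e^{iu}$. We compare both quantities in the lemma with $V$.

*Cancellation.* Under the conditioning of Lemma 3.3(b), $|\mathbf Ee^{iW_j}|^2=1-\mathrm{Var}(e^{iW_j})$. By independence, the conditional expectation of $e^{iY}$ has modulus at most $\exp(-\frac12\sum_j\mathrm{Var}(e^{iW_j}))$. Averaging over the conditioning gives
$$|\mathbf E_{\mu_w}[e^{iY}]|\le e^{-cV}.\tag{A.2}$$

*Concentration.* For $|u|\le4$ we have $|u|\le3|e^{iu}-1|$. Hence $\sum_{T,a}\pi_T(a)\tilde y_T(a)^2\le9V$. For $|t|\le\eta_0$, let $\nu_t$ be the Gibbs distribution of $we^{t\widetilde Y}$. By (S2) and Lemma 3.3(a),
$$(\log M)''(t)=\mathrm{Var}_{\nu_t}(\widetilde Y)\le K\sum_T\mathbf E_{\nu_t}[\tilde y_T^2]\le CV.$$
Expand $\log M(\pm\eta_0)$ about 0, where $\log M(0)=0$. The linear terms cancel in the sum, so $\log A\le CV$. Together with (A.2), this proves the lemma. □

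### A.3 PROOF OF LEMMA 4.4

The function $z(\omega):=\frac{4\eta_0}{\pi}\arctan\omega$ is analytic on the open unit disc, where $|\mathrm{Re}\,z|<\eta_0$. It takes the value $i$ at $\omega_*:=i\tanh(\pi/(4\eta_0))$. For $j=1,\dots,k$ put
$$\omega_j:=\frac j{2k},\qquad t_j:=z(\omega_j),\qquad \mathcal B(\omega):=\prod_{l=1}^k\frac{\omega-\omega_l}{1-\omega_l\omega},\qquad\gamma_j:=\frac{\mathcal B(\omega_*)}{\mathcal B'(\omega_j)(\omega_*-\omega_j)}.$$
For $\max(1/2,|\omega_*|)<\rho<1$, the residue theorem gives
$$e^{iu}-\sum_j\gamma_je^{t_ju}=\frac1{2\pi i}\oint_{|\omega|=\rho}\frac{\mathcal B(\omega_*)\,e^{uz(\omega)}}{\mathcal B(\omega)(\omega-\omega_*)}\,d\omega.$$
As $\rho\to1$, $|\mathcal B|$ tends to 1 uniformly on the contour. So the left side has modulus at most
$$e^{\eta_0|u|}\,\frac{|\mathcal B(\omega_*)|}{1-|\omega_*|}.$$
The maximum of $|\omega_*-x|/|1-x\omega_*|$ over $x\in[0,1/2]$ is a constant below 1. Hence $|\mathcal B(\omega_*)|\le e^{-ck}$, and some $k\le C\log(1/\delta)$ achieves the stated error.

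For the coefficients, note that $|\omega_*-\omega_j|\ge|\omega_*|$ and
$$|\mathcal B'(\omega_j)|\ge\prod_{l\ne j}|\omega_j-\omega_l|=\frac{(j-1)!\,(k-j)!}{(2k)^{k-1}}\ge\frac{(k-1)!}{(4k)^{k-1}}\ge(4e)^{-k}.$$
Therefore $\sum_j|\gamma_j|\le k(4e)^k/|\omega_*|\le\delta^{-C}$. □

## B PROOF OF THEOREM 5.1

**Part (a).** We use the hardness theorem of Carlson et al. (2022) at magnetization zero. Let $k=-(n\bmod2)$. If $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, then unless $\mathsf{NP}=\mathsf{RP}$ there is no fully polynomial randomized approximation scheme (FPRAS) for
$$\sum_{x:\ \sum_vx_v=k}\exp\Big(\beta\sum_{uv}x_ux_v\Big)$$
on $n$-vertex graphs of maximum degree at most $\Delta$.

Let $w$ be this zero-field Ising weight, and put $\chi(x)=\sum_vx_v-k$. The displayed quantity is $W_0$. Every configuration with $\chi=m$ arises from one with $\chi=0$ by flipping $|m|/2$ spins. Each flip changes $w$ within a factor $e^{2\beta\Delta}$, so
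$$W_m\le(ne^{2\beta\Delta})^{|m|/2}\,W_0.$$
For some $h=O(\log(2n/\varepsilon))$, the right side of (5.1) is therefore at most $\varepsilon f(1)W_0$. For this $h$ we have $e^B=\mathrm{poly}(n/\varepsilon)$.

Up to explicit constants, $p$ and $q$ are ferromagnetic Ising weights with uniform fields. So $Z(p)$ and $Z(q)$ have an FPRAS (Jerrum & Sinclair, 1993), and we can construct $P'$ and $Q'$. By (5.2), an algorithm as in (a) would give an FPRAS for $W_0$.

**Part (b).** Deciding whether a graph of maximum degree 3 has an independent set of a given size $k\le n$ is $\mathsf{NP}$-complete (Garey et al., 1976). Use spins $\{0,1,2\}$. Let $w(x)=1$ if the vertices with spin 2 form an independent set, and $w(x)=0$ otherwise. With $n_j$ the number of vertices of spin $j$, put
$$\chi:=(n+1)n_1+n_2-k.$$
Then $\chi=0$ exactly when $n_1=0$ and $n_2=k$. So $W_0$ counts the independent sets of size $k$.

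Choose $h=O(n)$ with $C_f'3^ne^{-bh}\le f(1)/100$. By (5.1), $F(p,q)\ge f(1)$ if such a set exists, and $F(p,q)\le f(1)/100$ otherwise. By (5.2) with $\varepsilon=1$, a factor-2 approximation distinguishes the two cases. It remains to verify stability and the counting oracle, which also supplies $\widehat Z_p$ and $\widehat Z_q$.

Let $\mathcal T$ consist of the single vertices, and take $\eta=1/4$. The vertex tables of $w_s$ are proportional to $(1,z^{n+1},z)$, where $z=e^{(s-\alpha)h}$. Since $z\le\max(1,z^{n+1})$, the heavier of spins 0 and 1 is safe.

Under $w_se^H$ with $\|H\|\le\eta$, the set $I$ of vertices with spin 2 follows a hard-core distribution. Its fugacities are at most $e^{1/2}<4=\lambda_c(3)$. The partition function is the hard-core one times an explicit product, so Fact C.1 below gives the oracle.

Given $I$, the other spins are independent. Hence $\mathbf E[\mathrm{Var}(Y\mid I)]\le\sum_v\mathbf E[y_v^2]$. Moreover $\mathbf E[y_v\mid I]$ depends only on whether $v\in I$, so Fact C.1 gives $\mathrm{Var}(\mathbf E[Y\mid I])=O(\sum_v\mathbf E[y_v^2])$. Adding the two bounds proves (S2). □

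## C VERIFICATION THAT THE PAIRS ARE STABLE

This appendix proves Proposition 3.4. In each case $\eta$ is chosen with slack, so rounding the tables of $w_se^H$ to rationals stays within the regime considered.

### C.1 HARD-CORE MODELS

**Fact C.1.** *Fix $\Delta\ge3$ and $\lambda<\lambda_c(\Delta)$. Consider hard-core models of maximum degree at most $\Delta$ with vertex-dependent fugacities in $(0,\lambda]$. Their partition function has an FPTAS (Weitz, 2006). They also satisfy $\mathrm{Var}(\sum_vy_v(X_v))\le K\sum_v\mathrm{Var}(y_v(X_v))$ for a constant $K=K(\Delta,\lambda)$. The latter follows from complete spectral independence (Chen et al., 2021).*

Let $\mathcal T$ consist of the single vertices. The unoccupied spin is safe, with constant $\max(1,\lambda)$. The weight $w_se^H$ is proportional to a hard-core weight with fugacities at most $\lambda e^{2\eta}$. Choose $\eta$ with $\lambda e^{3\eta}<\lambda_c(\Delta)$. Fact C.1 then gives (S2) and the oracle.

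### C.2 ISING MODELS

Let $\mathcal T$ consist of the vertices and edges. The spin favoured by the field is safe, with constant $e^{2\beta\Delta}$. Choose $\eta$ so that $t:=\tanh(\beta+2\eta)$ satisfies $(\Delta-1)t<1$. Each $w_se^H$ is proportional to an Ising weight whose couplings have absolute value at most $\beta+\eta$. Let $\nu$ be its Gibbs distribution.

We use the identity of Weitz (2006), which holds for all two-spin systems. The marginal at $u$ equals the root marginal in the tree of self-avoiding walks from $u$, where leaves that close a cycle are pinned. On that tree, half the log-odds obeys the recursion
$$g_u=h_u+\sum_{v\text{ child of }u}\operatorname{artanh}(\tanh\beta_{uv}\tanh g_v).$$
Each summand is bounded by $|\beta_{uv}|$ and is $t$-Lipschitz in $g_v$. Truncating at depth $O(\log(n/\delta))$ therefore gives every conditional marginal to relative error $O(\delta/n)$. The chain rule then gives the counting oracle, as in Zhang et al. (2011).

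For (S2) we bound influences along the tree, following Chen et al. (2020). At the root,
$$\frac{\partial g_u}{\partial h_v}=\nu(X_v=1\mid X_u=1)-\nu(X_v=1\mid X_u=-1).$$
By the recursion, this has absolute value at most $I_{uv}:=\sum_\Gamma t^{|\Gamma|}$, where $\Gamma$ ranges over the self-avoiding walks from $u$ to $v$. The same bound holds after pinning other vertices, since pinning only deletes vertices and changes fields. We have $I_{uu}=1$ and
$$\sum_vI_{uv}\le1+\frac{\Delta t}{1-(\Delta-1)t}.$$

For events $E=\{X_T=a\}$ and $E'=\{X_{T'}=a'\}$ with $T,T'\in\mathcal T$, we claim that
$$|\nu(E'\mid E)-\nu(E')|\le\sum_{u\in T,\,v\in T'}I_{uv}.$$
If $T$ and $T'$ meet, the right side is at least 1. Otherwise, write $\nu(E'\mid X_T=a)$ as a product of single-site conditional probabilities, and change $a$ one vertex at a time. This bounds the oscillation in $a$ by the right side, and $\nu(E')$ is an average over $a$.

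Summing the claim gives $\sum_{E'}|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|=O(\nu(E))$. Write $Y=y_\emptyset+\sum_Ey_E\mathbf 1_E$. Since $|y_Ey_{E'}|\le(y_E^2+y_{E'}^2)/2$, we get $\mathrm{Var}_\nu Y=O(\sum_E\nu(E)y_E^2)$, which is (S2).

### C.3 WEAKLY DEPENDENT BAYES NETS

Let $\mathcal T$ consist of all nonempty cliques. Write each conditional prob$ table as a table on its node times a factor whose logarithm has absolute value at most $\gamma$. Then $w_se^H$ is proportional to
$$\rho(x)\prod_{|T|\ge2}\psi_T(x_T),$$
where $\rho$ is a product distribution and $|\log\psi_T|\le(\Delta+1)\gamma+\eta$. At $H=0$, a most likely spin under $\rho$ is safe.

If $\gamma$ and $\eta$ are small in terms of $\Delta$, changing one neighbour moves the conditional law of a vertex by at most $1/(2\Delta)$ in total variation. By path coupling, Glauber dynamics then contracts Hamming distance by the factor $1-1/(2n)$. Its spectral gap is therefore at least $1/(2n)$ (Levin & Peres, 2017, Theorems 13.1 and 14.6). Writing $\mathrm{Var}_v$ for the variance given all spins except $X_v$, we obtain
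$$\mathrm{Var}\,Y\le2\sum_v\mathbf E[\mathrm{Var}_vY]\le2\sum_v\mathbf E\Big[\Big(\sum_{T\ni v}y_T\Big)^2\Big]\le2^{\Delta+1}(\Delta+1)\sum_T\mathbf E[y_T^2].$$
This is (S2).

For the oracle, expand $\mathbf E_\rho\prod_T(1+(\psi_T-1))$. The result is a sum over collections of vertex-disjoint connected sets $\Gamma$ of cliques, each collection contributing the product of the weights $\mathbf E_\rho\prod_{T\in\Gamma}(\psi_T-1)$. Mann & Minko (2024) give an FPTAS for such sums on hypergraphs of bounded degree and rank. It requires that each weight be computable in time $e^{O(|\Gamma|)}$ and have modulus at most $c_*^{|\Gamma|}$, where $c_*>0$ depends only on the degree and rank. Our weights are computed by enumeration, and they meet the bound once $\gamma$ and $\eta$ are small enough. □
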